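# Interior-point algorithms for sufficient horizontal linear complementarity problems over Cartesian products of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Väliaho's theorem, a matrix is sufficient exactly when it has the $P_*(\kappa)$-property for some $\kappa$. We prove that the blockwise analogue holds on a Cartesian product of symmetric cones if and only if there are at most two factors, or at most one factor has dimension greater than one. We then show that blockwise sufficiency is nevertheless enough for interior-point algorithms (IPAs). We give IPAs that use no value of $\kappa$ and, started near the central path, reach a duality gap of at most $\varepsilon$ in $O((1+\bar\kappa)\sqrt r\log(r\mu^0/\varepsilon))$ iterations. Here $r$ is the rank and $\bar\kappa$ is an instance-dependent local handicap. It never exceeds the handicap, and it is finite for every sufficient problem, even when the handicap is infinite. Finally, a finite Cartesian handicap can be doubly exponential in the dimension for small integer data, and recognizing the Cartesian $P_*(\kappa)$-property is $\forall\mathbb R$-complete for each fixed rational $\kappa>0$.

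**JEL code:** C61

**Keywords.** Horizontal linear complementarity problem; Cartesian product of symmetric cones; sufficiency; handicap; interior-point algorithms

## 1. Introduction

Kojima et al. [15] introduced $P_*(\kappa)$-matrices and showed that IPAs solve the corresponding linear complementarity problems (LCPs) in time polynomial in $\kappa$ and the input size. The least admissible $\kappa$ is called the handicap. Cottle et al. [6] defined sufficient matrices by a sign condition involving no parameter. Guu and Cottle [13] proved that a finite handicap implies sufficiency, and Väliaho [21] proved the converse. Recently, E.-Nagy and Végh [10] showed that a finite handicap is at most exponential in the input size, as conjectured in [9]. Ma et al. [17] proved that recognizing sufficient matrices is coNP-complete. They also obtained an iteration bound with square root dependence on the handicap.

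The Cartesian $P$-property of Chen and Qi [5] and the Cartesian $P_*(\kappa)$-property of Luo and Xiu [16] replace products of coordinates by inner products of blocks. Asadi et al. [2] studied the Cartesian symmetric cone horizontal linear complementarity problem (SCHLCP). Darvay and Rigó [8] gave IPAs for it that use a class of functions in the algebraically equivalent transformation (AET) technique of [7]. Their parameters and their starting point depend on $\kappa$. They asked for a framework that does not assume the $P_*(\kappa)$-property.

For LCPs, sufficiency gives no larger class. Our aim is to show that for Cartesian SCHLCPs it does, and that IPAs work on the whole larger class. The results are the following.

- Sufficiency and finite handicap are equivalent for all pairs if and only if the product has at most two factors, or at most one factor of dimension greater than one (Theorem 3.1).
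- Every strictly feasible sufficient problem has a central path and a solution (Theorem 2.1).
- For a sufficient pair and a fixed right-hand side, the scaled Newton systems are uniformly well conditioned near the central path (Theorem 5.1). This is the main result. It gives an iteration bound of the usual form, with a finite local handicap in place of $\kappa$ (Theorem 5.2). The local handicap depends on the instance, and we do not claim that it is polynomially bounded.
- The size and recognition results of [10, 17] change in the Cartesian setting. A finite handicap can be doubly exponential under every rescaling of the blocks (Theorem 6.1), and recognition is $\forall\mathbb R$-complete (Theorem 6.2).

Several ingredients have earlier sources. For scalar blocks, Lemma 3.1 is a dual form of a condition in [10, Theorem 1.4]. The operator norm argument in Theorem 3.1 follows an idea of [17]. Estimating $\kappa$ from the current direction, and reporting a violation as a certificate, is the approach of Illés et al. [14]. A different notion of sufficiency, based on the Jordan product, was studied in [18].

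Section 2 presents the problem, and Section 3 compares sufficiency with the $P_*(\kappa)$-property. The IPAs are defined in Section 4 and analysed in Section 5. Section 6 treats the size and recognition of the handicap, and Section 7 lists open questions. The Appendix states the standard facts (A1)–(A5) used in the proofs.

## 2. Sufficient Cartesian SCHLCPs and the central path

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_m$ be a product of Euclidean Jordan algebras. It has dimension $n$, rank $r$, identity $e$ and cone of squares $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m$. We use the trace inner product, its norm $\|\cdot\|$ and the cone order $\preceq$. Block $i$ is *scalar* if $\dim\mathcal V_i=1$. Given linear operators $Q,R$ on $\mathcal V$ and $q\in\mathcal V$, the problem is
$$Qx+Rs=q,\qquad x,s\in\mathcal K,\qquad\langle x,s\rangle=0.\tag{SCHLCP}$$
Let $\mathcal A$ be the solution set of the linear equation. The interior-point condition (IPC) says that $\mathcal A$ meets $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$.

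For $z=(x,s)$ and $\tilde z=(\tilde x,\tilde s)$ in $\mathcal W=\mathcal V\times\mathcal V$, write $z^{(i)}=(x^{(i)},s^{(i)})$ and
$$b_i(z,\tilde z)=\tfrac12\big(\langle x^{(i)},\tilde s^{(i)}\rangle+\langle\tilde x^{(i)},s^{(i)}\rangle\big),\qquad b=\sum_ib_i,\qquad\pi_i(z)=b_i(z,z).$$
Let $\pi=(\pi_1,\dots,\pi_m)$. We call $z$ *null* if $\pi(z)=0$. A star denotes the orthogonal complement with respect to $b$. Put
$$\mathcal L=\{(x,s):Qx+Rs=0\},\qquad\text{so that}\qquad\mathcal L^*=\{(R^Ty,Q^Ty):y\in\mathcal V\}.$$
With $t_\pm=\max\{\pm t,0\}$, the pair $(Q,R)$ has the *$P_*(\kappa)$-property* if
$$\sum_i\pi_i(z)_-\le(1+4\kappa)\sum_i\pi_i(z)_+\qquad(z\in\mathcal L).\tag{2.1}$$
The *handicap* $\hat\kappa$ is the least such $\kappa\ge0$, or $\infty$ if there is none.

**Definition 2.1.** The pair $(Q,R)$ is *column sufficient* if every $z\in\mathcal L$ with $\pi(z)\le0$ is null. It is *row sufficient* if every $z\in\mathcal L^*$ with $\pi(z)\ge0$ is null. It is *sufficient* if both conditions hold.

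We identify an operator $M$ with the pair $(M,-\mathrm{Id})$. Row sufficiency of $M$ is then column sufficiency of $M^T$. For scalar blocks we recover the definition in [6].

**Lemma 2.1.** *Let $(Q,R)$ be column sufficient, and let $G$ be an invertible block diagonal operator on $\mathcal V$. Then $(x,s)\mapsto Gx+G^{-T}s$ is a bijection from $\mathcal L$ to $\mathcal V$. Moreover, for any pair, every $z=(x,s)$ that satisfies the inequality in (2.1) also satisfies*
$$\|Gx-G^{-T}s\|^2\le(1+4\kappa)\|Gx+G^{-T}s\|^2.\tag{2.2}$$

*Proof.* A vector in the kernel has $\pi_i=-\|(Gx)^{(i)}\|^2$ for all $i$, so it is zero. Since $\dim\mathcal L\ge n$, the map is bijective. Put $p=Gx+G^{-T}s$. The left side of (2.2) equals $\|p\|^2-4\sum_i\pi_i$, and $4(\pi_i)_+\le\|p^{(i)}\|^2$. This gives (2.2). □

For $I\subseteq\{1,\dots,m\}$, let $N_I=\{z:x^{(i)}+s^{(i)}=0\text{ for all }i\notin I\}$.

**Lemma 2.2.** *Let $(Q,R)$ be row sufficient. Suppose that $y\in\mathcal W$ vanishes outside $I$, that $\pi(y)\ge0$, and that $b(y,\cdot)=0$ on $\mathcal L\cap N_I$. Then $y\in\mathcal L^*$.*

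*Proof.* We have $y\in\mathcal L^*+N_I^*$, so $y+y'\in\mathcal L^*$ for some $y'\in N_I^*$. The blocks of $y'$ vanish on $I$ and have the form $(a,a)$ elsewhere. Hence $\pi(y+y')\ge0$, and row sufficiency forces $y'=0$. □

For $x,s\in\operatorname{int}\mathcal K$, the Nesterov–Todd (NT) scaling point is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$, where $P$ is the quadratic representation. For $\mu>0$ and a direction $(\Delta x,\Delta s)$, put
$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}.\tag{2.3}$$

**Theorem 2.1.** *Let $(Q,R)$ be sufficient and assume the IPC. Then every set of feasible points on which $\langle x,s\rangle$ is bounded is itself bounded. For each $\mu>0$ there is a strictly feasible point with $x\circ s=\mu e$, and (SCHLCP) has a solution.*

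*Proof.* Suppose that feasible points $z^k$ are unbounded and have bounded gap. Pass to a subsequence on which the blocks in some set $I\ne\emptyset$ tend to infinity in norm and the other blocks converge. Let $\mathcal A'$ consist of the $z\in\mathcal A$ such that $x^{(i)}+s^{(i)}=\lim_k(x^k+s^k)^{(i)}$ for all $i\notin I$. By Lemma 2.1, this is a nonempty translate of $\mathcal L\cap N_I$.

We claim that some $\tilde z\in\mathcal A'$ has $\tilde z^{(i)}\in\operatorname{int}(\mathcal K_i\times\mathcal K_i)$ for all $i\in I$. Otherwise, separation gives a nonzero $y\in\mathcal K\times\mathcal K$, vanishing outside $I$, with $b(y,\cdot)\le0$ on $\mathcal A'$. Lemma 2.2 gives $y\in\mathcal L^*$. Thus $b(y,\cdot)$ is a nonpositive constant on $\mathcal A$, which contradicts the IPC.

By Lemma 2.1, there are $\tilde z^k\in\mathcal A$ with $\tilde z^k\to\tilde z$ and $z^k-\tilde z^k\in N_I$. Then $\pi_i(z^k-\tilde z^k)\le0$ for $i\notin I$. For $i\in I$,
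$$\pi_i(z^k-\tilde z^k)=\pi_i(z^k)+\pi_i(\tilde z^k)-2b_i(z^k,\tilde z^k)\to-\infty.$$
This contradicts column sufficiency and proves the first assertion.

On the strictly feasible set, consider
$$\frac{\langle x,s\rangle}{\mu}-\log(\det x\det s)=\sum_{j=1}^r\big(\lambda_j(v)^2-\log\lambda_j(v)^2\big)-r\log\mu.$$
On a sublevel set the gap is bounded and $\det x\det s$ is bounded away from zero. Sublevel sets are therefore compact, and a minimizer exists. The derivative along a direction in $\mathcal L$ is $\langle v-v^{-1},d_x+d_s\rangle$, and $d_x+d_s$ is arbitrary by Lemma 2.1. Hence $v=e$ at the minimizer, which gives $x\circ s=\mu e$. Any accumulation point of these minimizers as $\mu\to0$ solves (SCHLCP). □

## 3. Sufficiency and the $P_*(\kappa)$-property

For $d\in\mathbb R^m$, let $d\cdot z$ be the vector with blocks $d_iz^{(i)}$.

**Lemma 3.1.** *Let $(Q,R)$ be sufficient and let $z\in\mathcal L$ be null. Then $d\cdot z\in\mathcal L^*$ for some $d>0$. Equivalently, $\sum_id_ib_i(z,u)=0$ for all $u\in\mathcal L$.*

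We call such a $d$ a *multiplier* of $z$.

*Proof.* Let $z\ne0$, and let $I$ be the set of its nonzero blocks. No $u\in\mathcal L\cap N_I$ has $b_i(z,u)<0$ for all $i\in I$. Otherwise $z+tu$ would violate column sufficiency for small $t>0$. Gordan's theorem and Lemma 2.2 now give $d\ge0$ with $0\ne d\cdot z\in\mathcal L^*$.

The same argument applies with $\mathcal L$ and $\mathcal L^*$ exchanged, after changing the sign of $s$. So for every nonzero null $y\in\mathcal L^*$ there is $d'\ge0$ with $0\neq d'\cdot y\in\mathcal L$.

The cone $\{c\in\mathbb R^I_+:c\cdot z\in\mathcal L\}$ contains the all-ones vector, and it is generated by its nonzero elements of minimal support. For such an element $c$, the two statements above give $d,d'\ge0$ with
$$(dc)\cdot z\in\mathcal L^*,\qquad0\ne(d'dc)\cdot z\in\mathcal L,$$
where products are componentwise. By minimality, $dc$ has the same support as $c$. Summing the vectors $dc$ over the generators gives a vector that is positive on $I$. The remaining components can be set to $1$. □

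**Example 3.1.** On $\mathbb R^2\times\mathbb R^2\times\mathbb R$, let
$$Mx=(x_1,\ x_4\ ;\ x_3-2x_1,\ x_4-x_2\ ;\ x_5-2x_1).$$
At $(x,Mx)$ we have
$$\pi_1=x_1^2+x_2x_4,\qquad\pi_1+\pi_2=(x_1-x_3)^2+x_4^2,\qquad\pi_3=x_5^2-2x_1x_5.$$
If $\pi\le0$, then $x_1=x_3$ and $x_4=0$. It follows that $x_1=0$, then $x_5=0$, and so $\pi=0$.

At $(x,M^Tx)$ we have $\pi_3=x_5^2$. If $x_5=0$, then $\pi_1+\pi_2=x^TMx\ge0$. Thus $M$ is sufficient.

However, $x=(1,-1/t;\,1,t;\,1)$ gives $\pi(x,Mx)=(0,t^2,-1)$. Letting $t\to0$ shows that $\hat\kappa=\infty$.

**Theorem 3.1.** *Every pair with finite handicap is sufficient. The converse holds for all pairs on $\mathcal V$ if and only if $m\le2$ or at most one block is non-scalar.*

*Proof.* Assume (2.1). Column sufficiency is immediate. Fix $G$ as in Lemma 2.1 and use the coordinates $p=Gx+G^{-T}s$ and $p'=Gx-G^{-T}s$. Then $\mathcal L=\{p'=Tp\}$ for an operator $T$ with $\|T\|^2\le1+4\kappa$. Since $4b(z,z)=\|p\|^2-\|p'\|^2$, we get $\mathcal L^*=\{p=T^Tp'\}$. Hence
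$$\sum_i\pi_i(z)\le\kappa\|Gx-G^{-T}s\|^2\qquad(z\in\mathcal L^*).$$
If $\pi(z)\ge0$, the right side can be made arbitrarily small. In a block with $\pi_i>0$, take the square root of a positive definite operator that maps $x^{(i)}$ to $s^{(i)}$. In a block with $\pi_i=0$, multiply by $t$ on the span of $x^{(i)}$ and by $1/t$ on its orthogonal complement, and let $t\to0$. This proves row sufficiency.

Suppose that $m\ge3$ and at least two blocks are non-scalar. In orthonormal bases, pad Example 3.1 with zero rows and columns. The result is sufficient and has infinite handicap.

In the remaining cases, suppose that a sufficient pair has $\hat\kappa=\infty$. After normalization, there are $z^k\in\mathcal L$ with
$$\pi(z^k)\to\bar\pi\le0,\qquad\bar\pi\ne0.\tag{3.1}$$

*Case 1: the blocks $2,\dots,m$ are scalar.* This includes $m=1$. Pass to a subsequence on which each block $i\ge2$ behaves in one of two ways: it converges, or one coordinate tends to $\pm\infty$ and the other to $0$. Let $I$ be the set of blocks of the second kind.

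Let $E\subseteq\mathcal L$ be the subspace on which all convergent coordinates of the blocks $2,\dots,m$ vanish. On $E$ we have $\pi_i=0$ for $i\ge2$, so $\pi_1$ is positive semidefinite there. Its kernel $E_0\subseteq E$ consists of null vectors.

The vectors of $E_0$ have multipliers with $d_1=1$ that lie in a fixed compact subset of the positive orthant. To see this, split $E_0$ into finitely many polyhedral cones on which every coordinate of the blocks $2,\dots,m$ has constant weak sign. Let $g_j$ be the generators of one such cone, with multipliers $d^j$ normalized by $d^j_1=1$. For each $i\ge2$, all $g_j^{(i)}$ lie on one ray. So if $z=\sum_j\lambda_jg_j$ with $\lambda\ge0$, then
$$\sum_j\lambda_j\,d^j\cdot g_j=d\cdot z,$$
where $d_1=1$ and each $d_i$ is a weighted mean of the numbers $d_i^j$.

Choose complements with $E=E_0\oplus E_1$ and $\mathcal L=E\oplus E_2$. Write $z^k=z_0^k+z_1^k+z_2^k$ accordingly. By the definition of $E$, the sequence $z_2^k$ converges. Let $d^k$ be a multiplier of $z_0^k$ as above, and put $u^k=z_1^k+z_2^k$. Then
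$$\sum_id_i^k\pi_i(z^k)=\sum_id_i^k\pi_i(u^k)=\pi_1(z_1^k)+O(1+\|z_1^k\|).\tag{3.2}$$
The left side is bounded and $\pi_1$ is positive definite on $E_1$. So $z_1^k$ is bounded, and we may assume that $u^k\to u\in\mathcal L$ and $d^k\to d>0$.

The coordinates that define $E$ agree for $u^k$ and $z^k$. Thus $\pi_i(u)=0$ for $i\in I$, and $\pi_i(u)=\bar\pi_i$ for the other $i\ge2$. Now (3.2) gives $\pi_1(u)=\bar\pi_1+\sum_{i\in I}d_i\bar\pi_i$. Therefore $\pi(u)\le0$ and $\pi(u)\ne0$, a contradiction.

*Case 2: $m=2$.* Suppose first that some null $z\in\mathcal L$ lies outside the common kernel of $b_1$ and $b_2$ on $\mathcal L$. Let $d$ be a multiplier of $z$. For $u$ in a dense subset of $\mathcal L$, the points $\pi(u+tz)$, $t\in\mathbb R$, fill the line $\{y:d^Ty=d^T\pi(u)\}$. This line contains no negative vector, so $d^T\pi(u)\ge0$. By continuity, $d^T\pi\ge0$ on $\mathcal L$, which contradicts (3.1).

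Otherwise, the null vectors form the common kernel. On a complement of this kernel, compactness gives $\max_i\pi_i(z)\ge c\|z\|^2$ with $c>0$. This again contradicts (3.1). □

The proof does not use Väliaho's theorem, which is contained in Case 1.

## 4. New interior-point algorithms for sufficient Cartesian SCHLCPs

We use the AET functions of [8]. Let $0\le\xi<1$, and let $\varphi$ be continuously differentiable on $(\xi^2,\infty)$ with $\varphi'>0$. Put
$$f(t)=\frac{\varphi(1)-\varphi(t^2)}{t\varphi'(t^2)}.$$
By [8, Proposition 3.1], the conditions defining the class say that there are $L_1,L_2>0$ with
$$|f(t)|\le2L_1|1-t^2|,\qquad-\tfrac14L_2f(t)^2\le1-t^2-tf(t)\le\tfrac14f(t)^2\qquad(t>\xi).$$
With $c=\max\{1,2L_1,L_1^2,L_1^2L_2\}$, they imply
$$|f(t)|\le c|1-t^2|,\qquad|1-t^2-tf(t)|\le c(1-t^2)^2.\tag{4.1}$$

In the notation (2.3), the search direction is determined by
$$Q\Delta x+R\Delta s=0,\qquad d_x+d_s=p_v:=f(v).\tag{4.2}$$
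Put $q_v=d_x-d_s$. Our proximity measure and threshold are
$$\delta(x,s;\mu)=\|e-v^2\|,\qquad\tau=\frac{1-\xi^2}{4c^2}.$$

**Algorithm 4.1: IPAs for Cartesian SCHLCPs without a handicap parameter**

> Let $\varepsilon>0$, and let $(x^0,s^0)$ be strictly feasible with $\delta(x^0,s^0;\mu^0)\le\tau$.
>
> **begin**
>
> &emsp;$(x,s,\mu):=(x^0,s^0,\mu^0)$;
>
> &emsp;**while** $\langle x,s\rangle>\varepsilon$ **do begin**
>
> &emsp;&emsp;solve (4.2), and stop if this system is singular;
>
> &emsp;&emsp;$\alpha:=1$ if $\|q_v\|\le\|p_v\|$, and $\alpha:=\|p_v\|^2/\|q_v\|^2$ otherwise;
>
> &emsp;&emsp;$\theta:=\alpha\tau/(4\sqrt r)$;
>
> &emsp;&emsp;$x:=x+\alpha\Delta x$, $\ s:=s+\alpha\Delta s$, $\ \mu:=(1-\theta)\mu$;
>
> &emsp;**end**
>
> **end.**

For a sufficient pair, system (4.2) is nonsingular by Lemma 2.1. Under the IPC, a suitable starting point exists by Theorem 2.1. As in [8], we assume that one is given. On monotone problems the algorithm takes full NT steps.

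## 5. Complexity analysis of the interior-point algorithms

The analysis of one iteration needs no assumption on $(Q,R)$.

**Lemma 5.1.** *Each iteration preserves strict feasibility and the inequality $\delta\le\tau$.*

*Proof.* If $\delta\le\tau$, then $\lambda_{\min}(v)^2\ge1-\tau$, which exceeds $\xi^2$ and is at least $3/4$. By (4.1), $\|p_v\|\le c\tau\le1/4$. Since $\alpha\|q_v\|^2\le\|p_v\|^2$, both $\alpha\|d_x\|$ and $\alpha\|d_s\|$ are at most $1/4$. By (A1), the vectors $a=v+\alpha d_x$ and $a'=v+\alpha d_s$ lie in $\operatorname{int}\mathcal K$. So the new point is strictly feasible.

Next,
$$a\circ a'-e=(1-\alpha)(v^2-e)+\alpha(v^2+v\circ p_v-e)+\tfrac14\alpha^2(p_v^2-q_v^2).$$
By (4.1) and (A1), its norm is at most
$$(1-\alpha)\tau+\alpha c\tau^2+\tfrac12\alpha c^2\tau^2\le(1-\alpha/2)\tau.$$
By (A3), the proximity after the update of $\mu$ is at most
$$\frac{(1-\alpha/2)\tau+\theta\sqrt r}{1-\theta}=\frac{1-\alpha/4}{1-\theta}\,\tau\le\tau.\qquad\square$$

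It remains to keep $\alpha$ away from zero.

**Definition 5.1.** For $\omega\ge1$, let $\mathcal N_\omega$ be the set of triples $(x,s,\mu)$ such that $(x,s)$ is strictly feasible, $\mu>0$ and $\omega^{-1}e\preceq v\preceq\omega e$. The *local handicap* $\bar\kappa_\omega$ of $(Q,R,q)$ is the infimum of the numbers $\kappa\ge0$ for which
$$\|d_x-d_s\|^2\le(1+4\kappa)\|d_x+d_s\|^2$$
holds at every point of $\mathcal N_\omega$ and for every $(\Delta x,\Delta s)\in\mathcal L$.

By (2.2), $\bar\kappa_\omega\le\hat\kappa$. To bound $\bar\kappa_\omega$ when $\hat\kappa=\infty$, we show that sufficiency survives certain limits. In Example 3.1, the form $\pi_1$ vanishes along the bad curve only because terms of different orders in $x$ contribute opposite amounts. Hypothesis (b) below excludes such cancellation.

**Lemma 5.2.** *Let $(Q,R)$ be sufficient, and let $u(t)=\sum_{j\ge j_0}u_jt^j$ be a convergent Laurent series with coefficients in $\mathcal L$. Suppose that $I\subseteq\{1,\dots,m\}$ and that:*

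*(a) $b_i(u_j,u_k)=0$ for all $i$ whenever $j+k<0$;*

*(b) $b_i(u_j,u_k)=0$ whenever $i\notin I$ and $j+k=0$;*

*(c) $\lim_{t\to0}\pi_i(u(t))<0$ for all $i\in I$.*

*Then $I=\emptyset$.*

*Proof.* The idea is to rescale each block so that $u(t)$ converges, and then to study the limit of the rescaled subspaces.

*Step 1: weights.* Replace $t$ by $t^2$. For a fixed block $i$, let $y(t)=u^{(i)}(t)$ if $i\in I$, and $y(t)=u^{(i)}(t)/t$ otherwise. In both cases the coefficients satisfy $b_i(y_j,y_k)=0$ for $j+k<0$. Hence the nested subspaces
$$F_a=\operatorname{span}\{y_j:j\le-a\},\qquad a\ge1,$$
are totally isotropic for $b_i$.

Take a basis $(f_l)$ of $F_1$ adapted to this flag. Let $a_l$ be the largest $a$ with $f_l\in F_a$. Since $b_i$ is nondegenerate on $\mathcal V_i\times\mathcal V_i$, there are $f_l'$ with $b_i(f_l,f_k')=\delta_{lk}$ and $b_i(f_l',f_k')=0$. Give $f_l$ the weight $-a_l$ and $f_l'$ the weight $a_l$. Give weight $0$ to the $b_i$-orthogonal complement of all these vectors.

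Each $y_j$ involves only weights at most $j$. For $j<0$ this holds by construction. For $j\ge0$, the coefficient of $f_l'$ in $y_j$ is $b_i(y_j,f_l)$, which vanishes when $a_l>j$.

Split the part of weight $0$ into $b_i$-orthogonal positive and negative definite subspaces. Let $J$ act as $+1$ and $-1$ on them, and let $J$ exchange $f_l$ and $f_l'$. Doing this in every block gives a block diagonal involution $J$ of $\mathcal W$. It preserves each $b_i$ and reverses weights, and $|z|^2=b(z,Jz)$ is a Euclidean norm. Let $\mathcal W^\pm$ be the eigenspaces of $J$, each of dimension $n$. Then
$$\pi_i(z)=|z^{+(i)}|^2-|z^{-(i)}|^2.$$

*Step 2: the limit.* Let $g(t)$ multiply vectors of weight $a$ by $t^{-a}$. It preserves every $b_i$. By Step 1, $g(t)u(t)$ converges to some $\bar u$, with
$$\bar u^{(i)}=0\quad(i\notin I),\qquad\pi_i(\bar u)<0\quad(i\in I).\tag{5.1}$$
Let $\mathcal L_a$ consist of the vectors of $\mathcal L$ that involve only weights at most $a$. Let $\bar{\mathcal L}_a$ consist of their components of weight $a$. A basis of $\mathcal L$ adapted to the subspaces $\mathcal L_a$ shows that $g(t)\mathcal L$ converges to $\bar{\mathcal L}=\bigoplus_a\bar{\mathcal L}_a$. In particular, $\bar u\in\bar{\mathcal L}$.

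*Step 3: $\bar{\mathcal L}\cap\mathcal W^-=\{0\}$.* Let $\sum_a\bar z_a$ lie in this intersection, so that $\bar z_{-a}=-J\bar z_a$. Choose $z_a\in\mathcal L_a$ whose component of weight $a$ is $\bar z_a$. Two weights pair to zero unless their sum is zero. Therefore
$$b_i(z_{-a},z_a)=b_i(\bar z_{-a},\bar z_a)=-|\bar z_a^{(i)}|^2\qquad\text{for all }i.$$
For $a=0$, column sufficiency gives $\bar z_0=0$. For $a>0$, the vector $z_{-a}$ is null, so Lemma 3.1 gives $\bar z_a=0$. Then also $\bar z_{-a}=0$.

*Step 4: the minimum principle.* By Step 3, $\bar{\mathcal L}$ is the graph of an operator $\bar T:\mathcal W^+\to\mathcal W^-$. For small $t$, the subspace $g(t)\mathcal L$ is the graph of some $T_t$, and $T_t\to\bar T$.

Let $\mathcal D$ be the open convex set of block diagonal operators $D:\mathcal W^-\to\mathcal W^+$ with norm less than $1$. A nonzero vector in the graph of $D$ has $\pi\le0$ and $\pi\ne0$, so it does not lie in $g(t)\mathcal L$. Thus $\det(\mathrm{Id}-DT_t)$ has no zero on $\mathcal D$, and so it is positive. Consequently,
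$$h(D)=\det(\mathrm{Id}-D\bar T)\ge0\qquad(D\in\mathcal D).$$
The polynomial $h$ is affine in each entry of $D$, hence harmonic. Since $h(0)=1$, the strong minimum principle gives $h>0$ on $\mathcal D$.

By (5.1), $\bar u^+=D\bar u^-$ for some $D\in\mathcal D$. We also have $\bar u^-=\bar T\bar u^+$. Since $h(D)\ne0$, it follows that $\bar u=0$. By (5.1), $I=\emptyset$. □

**Theorem 5.1.** *If $(Q,R)$ is sufficient, then $\bar\kappa_\omega<\infty$ for every $q\in\mathcal V$ and every $\omega\ge1$.*

*Proof.* Suppose not. Then for each $t\in(0,1)$ there are a point of $\mathcal N_\omega$ and vectors $d_x,d_s$ such that
$$u=\big(P(w)^{1/2}d_x,\ P(w)^{-1/2}d_s\big)\in\mathcal L,\qquad\|d_x-d_s\|=1,\qquad\|d_x+d_s\|\le t.$$
These conditions are semialgebraic. Apply (A4) and substitute a power of $t$ for $t$. We may then assume that $z=(x,s)$, $\mu$, $u$, $d_x$ and $d_s$ are convergent Laurent series in $t$ with even exponents. Let $\nu$ be the order of $\mu(t)$. By the definition of $\mathcal N_\omega$, we have $\pi(z(t))=O(t^\nu)$.

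*Step 1: for each fixed $\rho>0$, we have $b(z(t),z(\rho t))=O(t^\nu)$.* Write $z(t)=\sum_jz_jt^j$. Let $\gamma$ be the least value of $j+k$ such that $b_i(z_j,z_k)\ne0$ for some $i$. It suffices to show that $\gamma\ge\nu$, so suppose that $\gamma<\nu$.

Since $z(t)\in\mathcal K\times\mathcal K$, the Laurent polynomials
$$h_i(\rho)=\sum_{j+k=\gamma}b_i(z_j,z_k)\rho^k=\lim_{t\to0}t^{-\gamma}b_i(z(t),z(\rho t))$$
are nonnegative for $\rho>0$. The set $I=\{i:h_i\not\equiv0\}$ is nonempty. Fix $\rho>0$ with $h_i(\rho)>0$ for all $i\in I$, and consider
$$t^{-\gamma/2}\big(z(t)-z(\rho t)\big)=\sum_j(1-\rho^j)z_j\,t^{j-\gamma/2}.$$
This series lies in $\mathcal L$, because $q$ is fixed. It satisfies (a) and (b) of Lemma 5.2 by the definitions of $\gamma$ and $I$. Since $\gamma<\nu$, the value of $\pi_i$ on it tends to $-2h_i(\rho)$, so (c) holds as well. This contradicts Lemma 5.2.

*Step 2: the scalings at $t$ and $\rho t$ are comparable.* On $\mathcal N_\omega$ we have $x\succeq\omega^{-1}\sqrt\mu\,w$ and $s\succeq\omega^{-1}\sqrt\mu\,w^{-1}$. Write $w=w(t)$ and $w'=w(\rho t)$. By Step 1, both $\langle w',w^{-1}\rangle$ and $\langle w,w'^{-1}\rangle$ are bounded as $t\to0$. By (A2),
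$$\|P(w)^{-1/2}P(w')^{1/2}\|=O(1),\qquad\|P(w')^{-1/2}P(w)^{1/2}\|=O(1).\tag{5.2}$$

*Step 3: the contradiction.* The bounded series $d_x(t)$ and $d_s(t)$ have limits $\bar d$ and $-\bar d$, where $\|\bar d\|=1/2$. Now let $I=\{i:\bar d^{(i)}\ne0\}$, which is nonempty.

The operators in (5.2) are block diagonal. So for each fixed $\rho>0$, the function $b_i(u(t),u(\rho t))$ is bounded as $t\to0$, and it tends to $0$ if $i\notin I$. Its coefficient of $t^l$ is
$$\sum_{j+k=l}b_i(u_j,u_k)\rho^k.$$
Since $\rho$ is arbitrary, conditions (a) and (b) of Lemma 5.2 hold for $u(t)$. Finally, $\pi_i(u(t))\to-\|\bar d^{(i)}\|^2$, which gives (c). This contradicts Lemma 5.2. □

**Theorem 5.2.** *Let $\varphi$ satisfy (4.1), let $\varepsilon<2r\mu^0$, and put*
$$N(\kappa)=\left\lceil\frac{4(1+4\kappa)\sqrt r}{\tau}\log\frac{2r\mu^0}{\varepsilon}\right\rceil.$$

*(i) If $(Q,R)$ is sufficient, then Algorithm 4.1 returns a strictly feasible point with $\langle x,s\rangle\le\varepsilon$ after at most $N(\bar\kappa_2)$ iterations. Here $\bar\kappa_2$ is finite, independent of $\varepsilon$, and at most $\hat\kappa$.*

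*(ii) For an arbitrary pair and any $\kappa\ge0$, within $N(\kappa)$ iterations the algorithm either returns such a point or yields a vector of $\mathcal L$ that violates (2.1).*

*Proof.* By Lemma 5.1, all iterates lie in $\mathcal N_2$, and $\langle x,s\rangle=\mu\operatorname{tr}(v^2)\le2r\mu$. If $\alpha\ge1/(1+4\kappa)$ in every iteration, then $N(\kappa)$ iterations bring $2r\mu$ down to $\varepsilon$. Together with Lemma 2.1 and Theorem 5.1, this proves (i).

If $\alpha<1/(1+4\kappa)$ in some iteration, the current direction violates (2.2), and hence (2.1). If (4.2) is singular, a nonzero solution of the homogeneous system violates (2.1). This proves (ii). □

**Remark 5.1.** The local handicap cannot be bounded uniformly in $q$. So Theorem 5.1 does not follow from any global bound on the NT systems.

To see this, place Example 3.1 on $\mathbb S^2_+\times\mathbb S^2_+\times\mathbb R_+$. Let $x_1,x_3$ be the off-diagonal coordinates and $x_2,x_4$ the upper left entries. The lower right entries are padded coordinates, and they do not affect $\pi$. Choose them so that both matrix blocks of the vector $x$ in the example have rank one.

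In an eigenbasis of such a block, take $w^{(i)}=\operatorname{diag}(a,\eta)$, let $\eta\to0$, and optimize over $a$. For the direction $(x,Mx)$ and $\mu=1$, this brings $\|(d_x+d_s)^{(i)}\|^2$ arbitrarily close to $4(\pi_i)_+$. The same is true in the scalar block. Thus $\|d_x-d_s\|^2/\|d_x+d_s\|^2$ approaches $t^{-2}$. Finally, every $w$ is the scaling point of the central point $(w,w^{-1})$ for a suitable $q$.

## 6. Size and recognition of the Cartesian handicap

In this section, $Q$ and $R$ are rational matrices with respect to orthonormal bases of the blocks, and $p$ is the number of non-scalar blocks. A *rescaling* multiplies each $s^{(i)}$ by a number $d_i>0$. It replaces $\pi_i$ by $d_i\pi_i$ and gives an equivalent problem. For scalar blocks, the least handicap over all rescalings is the optimized handicap of [10].

We first encode quadratic equations by monotone matrices. Let $f_1,\dots,f_k$ be integer quadratic forms in a vector $\zeta$, with each variable occurring in some form. For each $f_j$, create two blocks, each holding one copy of every variable of $f_j$. Let $C\zeta$ be the vector of all copies. Let $E$ select one copy of each variable, and put $\Pi=CE$.

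Let $A$ be the symmetric block diagonal matrix whose two blocks for $f_j$ represent $2f_j$ and $-2f_j$. Then $C^TAC=0$. Define
$$M_0=A\Pi-\Pi^TA+(\mathrm{Id}-\Pi)^T(\mathrm{Id}-\Pi).$$
Write $\pi(x)$ for $\pi(x,M_0x)$. Since $M_0C=AC$, we have
$$\sum_i\pi_i(x)=\|x-\Pi x\|^2,\qquad\pi(C\zeta)=\big(\pm2f_j(\zeta)\big)_j.\tag{6.1}$$
In particular, $\pi(x)\le0$ holds exactly when $x=C\zeta$ for a common zero $\zeta$ of the forms.

**Theorem 6.1.**

*(i) Suppose that $Q,R$ have integer entries of modulus at most $2^B$, where $B\ge1$, and that $\hat\kappa<\infty$. Then*
$$\log(1+4\hat\kappa)\le B\min\{2^{O(n)},(2n)^{O(p+1)}\}.$$

*(ii) For every $k\ge1$ there is an integer matrix of order $6k+10$ with blocks of dimension at most $3$, entries of size $O(k)$ and finite handicap, such that $1+4\hat\kappa\ge2^{(2^k-2)/3}$ after every rescaling.*

*(iii) For all integers $k,B\ge1$ and $\ell\ge2$ there is an integer matrix with $n=O(k\ell)$, $p=8k+6$, entries of size $O(2^B+k)$ and finite handicap, such that $1+4\hat\kappa\ge2^{(B\ell^k-1)/3}$ after every rescaling.*

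Thus the singly exponential bound of [10] extends to any fixed number of non-scalar blocks, but the degree of the polynomial in the exponent must grow linearly with that number.

*Proof of (i).* Assume $\hat\kappa>0$. For $K\ge1$, put $V_K(z)=\sum_i\max\{K\pi_i(z),\pi_i(z)\}$. The set of $K\ge1$ for which $V_K$ is negative somewhere on $\mathcal L$ is the interval $[1,1+4\hat\kappa)$. Applying (A5) with $2n$ variables gives the first bound.

For the second bound, we reduce the number of variables with a perturbation of Grigoriev and Pasechnik [12]. By Carathéodory's theorem and Cramer's rule, $\mathcal L$ is a finite union of cones $\{G\lambda:\lambda\in\mathbb R_+^h\}$ with $h\le n$. Each cone lies in an orthant, and $G$ is an integer matrix of bit size $B(2n)^{O(1)}$.

On such a cone, each scalar $\pi_i$ has constant weak sign. Adding the scalar terms of equal sign gives
$$V_K(G\lambda)=\sum_{j=1}^k\max\{K\lambda^TA_j\lambda,\ \lambda^TA_j\lambda\},\qquad k=p+2,$$
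with symmetric matrices $A_j$. Put $A_0^\eta=\mathrm{Id}$ and $A_j^\eta=A_j+\eta\operatorname{diag}(1^j,\dots,h^j)$.

For all but finitely many $\eta$, every principal submatrix of $\sum_{j=0}^ky_jA_j^\eta$ has corank at most $k$ whenever $y\ne0$. Indeed, after dividing $A_1^\eta,\dots,A_k^\eta$ by $\eta$, the exceptional values of $1/\eta$ form a Zariski closed subset of $\mathbb C$, because $y$ ranges over a projective space. This subset omits $0$, since a nonzero polynomial of degree at most $k$ has at most $k$ roots.

Let $1\le K<1+4\hat\kappa$, and take a cone on which $V_K$ has a negative value. For a small nonexceptional $\eta$, minimize the perturbed sum over the unit vectors of $\mathbb R^h_+$. The minimizer $\lambda$ still satisfies $V_K(G\lambda)<0$.

Let $S$ be the support of $\lambda$. The vectors $(A_j^\eta\lambda)_S$, $0\le j\le k$, are linearly dependent, since otherwise the objective could be decreased. So $H\lambda_S=0$ for some $H=\sum_jy_j(A_j^\eta)_{SS}$ with $y\ne0$. The symmetric matrix $H$ has a nonsingular principal submatrix $H_{UU}$ with $|S\setminus U|\le k$. Hence, for some vector $\beta$,
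$$\lambda_{S\setminus U}=\det(H_{UU})\,\beta,\qquad\lambda_U=-\operatorname{adj}(H_{UU})H_{U,S\setminus U}\,\beta.$$

Thus $V_K$ is negative somewhere on the image of one of finitely many polynomial maps $(y,\beta,\eta)\mapsto G\lambda\in\mathcal L$. Each map has $O(p+1)$ variables, degree $O(n)$ and bit size $B(2n)^{O(1)}$. One of the maps works for values of $K$ arbitrarily close to $1+4\hat\kappa$. Applying (A5) to that map gives the second bound.

*Proof of (ii) and (iii).* Suppose that the forms have no nontrivial common zero. Suppose also that, at some point $\hat\zeta$ with $\hat\zeta_0=1$, all forms vanish except the last, which involves $\zeta_0$ and has value $\sigma>0$.

Call the positive block of the last form $*$. Let $x_*$ be its copy of $\zeta_0$, with unit vector $e_*$, and let $E$ select a different copy of $\zeta_0$. Then $e_*^TM_0e_*=1$. Add two scalar blocks and define
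$$M(x,y_1,y_2)=(M_0x-2y_2e_*,\ \ y_1-2x_*,\ \ y_2+2y_1).$$
If $\pi\le0$ for this matrix, then
$$x_*y_2\ge0,\qquad y_1^2\le2x_*y_1,\qquad y_2^2\le-2y_1y_2.$$
These sign conditions force $y_2=0$. Then $x=0$ by (6.1), and so $y_1=0$. By compactness, the handicap is finite.

Let $K=1+4\hat\kappa$ after a rescaling, and let $d_*,d',d''$ be the weights of the blocks $*,y_1,y_2$. The test vectors $(C\hat\zeta,1,0)$, $(0,1,-1)$ and $(e_*,0,1)$ give, in turn,
$$d'\le2\sigma Kd_*,\qquad d''\le Kd',\qquad d_*\le Kd''.$$
Hence $K^3\ge1/(2\sigma)$.

For (ii), we use repeated squaring. Take the forms
$$\zeta_0(2t_0-\zeta_0),\qquad\zeta_0t_j-t_{j-1}^2\quad(1\le j\le k),\qquad t_k(t_k+\zeta_0).$$
At a common zero with $\zeta_0=0$, all variables vanish. If $\zeta_0=1$, the forms before the last force $t_k=2^{-2^k}$. So the assumptions hold with $\sigma\le2^{1-2^k}$.

For (iii), use variables $t_{j,l}$ for $1\le j\le k$ and $0\le l\le\ell$, with the identifications $t_{j,0}=\zeta_0$ and $t_{j+1,1}=t_{j,\ell}$. Put $a_j=(t_{j,0},\dots,t_{j,\ell-1})$ and $a_j'=(t_{j,1},\dots,t_{j,\ell})$. With new variables $\alpha_j,\beta_j,\gamma_j$, take the forms
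$$\zeta_0\alpha_j-\|a_j\|^2,\qquad\zeta_0\beta_j-a_j^Ta_j',\qquad\zeta_0\gamma_j-\|a_j'\|^2,\qquad\alpha_j\gamma_j-\beta_j^2.$$
Add three more forms:

1. $\zeta_0(2^Bt_{1,1}-\zeta_0)$;
2. the sum of the squares of one slack variable and of all variables other than $\zeta_0$, minus $4k\zeta_0^2$;
3. the last form, $\zeta_0t_{k,\ell}$.

The second of these excludes nontrivial zeros with $\zeta_0=0$. For $\zeta_0=1$, equality in the Cauchy–Schwarz inequality makes $a_j'$ proportional to $a_j$. So $t_{j,l}=t_{j,1}^l$, and $t_{k,\ell}=2^{-B\ell^k}$. At this point each index $j$ contributes less than $3$ to the sum of squares, so the slack variable can be chosen. The assumptions hold with $\sigma=2^{-B\ell^k}$. □

Recall that $\forall\mathbb R$ is the class of problems that reduce in polynomial time to the truth of universal sentences over the reals. It contains coNP. The next proof uses a doubly exponentially small square, in a way similar to [19].

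**Theorem 6.2.** *Fix a rational $\kappa>0$. It is $\forall\mathbb R$-hard to distinguish matrices with the Cartesian $P_*(\kappa)$-property from matrices that are not column sufficient, even when all blocks have dimension at most $3$. Deciding the $P_*(\kappa)$-property, deciding sufficiency and deciding finiteness of the handicap are all $\forall\mathbb R$-complete.*

*Proof.* The first two properties are universal statements. By Theorem 6.1(i), finiteness is equivalent to (2.1) for one doubly exponential value of $\kappa$, and this value can be defined by repeated squaring. So all three problems lie in $\forall\mathbb R$. By Theorem 3.1, it remains to prove the first assertion.

It is $\exists\mathbb R$-complete to decide whether a system of equations of the types $\chi_a=1$, $\chi_a+\chi_b=\chi_c$ and $\chi_a\chi_b=1$ has a solution with all variables in $[1/2,2]$; see [1]. Encode the equations and the ranges by the forms
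$$(\chi_a-\zeta_0)^2,\qquad(\chi_a+\chi_b-\chi_c)^2,\qquad\chi_a\chi_b-\zeta_0^2,\qquad(2\chi_a-\zeta_0)(2\zeta_0-\chi_a)-\bar\chi_a^2.$$
They have a nontrivial common zero exactly when the system is solvable, and then $\zeta_0\ne0$. If the system is unsolvable, (A5) shows that their largest modulus is at least $2^{-2^N}$ on the unit sphere of the maximum norm. Here $N$ is linear in the number of variables. Add the forms
$$\zeta_0(8t_0-\zeta_0),\qquad\zeta_0t_j-t_{j-1}^2\quad(1\le j\le N),\qquad t_j^2+\bar t_j^2-\zeta_0^2\quad(0\le j\le N).$$
Build $M_0$ from all these forms, and let $x_*$ be the selected copy of $t_N$. Add one scalar block and put
$$M(x,y)=(M_0x,\ y-2\eta x_*),$$
where $\eta>0$ is chosen below.

If the system is solvable, the forms have a common zero $\zeta$ with $t_N\ne0$. The vector $(C\zeta,\eta t_N)$ then violates column sufficiency.

Suppose that the system is unsolvable. Let $\|\zeta\|_\infty=1$, and let $\sigma$ be the largest modulus of the forms at $\zeta$. We claim that $|t_N|\le144\sigma$, and we may assume that $\sigma\le1/144$. The forms containing $\bar\chi_a$ and $\bar t_j$ give $|\zeta_0|\ge1/6$. Hence $36\sigma\ge2^{-2^N}$. The numbers $\rho_j=|t_j/\zeta_0|$ satisfy $\rho_0\le1/4$ and $\rho_j\le\rho_{j-1}^2+36\sigma$. By induction,
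$$\rho_j\le\max\{72\sigma,\ 2^{-2^j-1}\}.$$
Taking $j=N$ proves the claim.

Let $Y(x)=\sum_i\pi_i(x)_+$, computed for $M_0$. We show that
$$x_*^2\le\Lambda Y(x),\qquad\Lambda=4\cdot144^2\,n\|M_0\|^2.$$
By homogeneity, we may assume that $\zeta=Ex$ has $\|\zeta\|_\infty=1$, the case $\zeta=0$ being trivial. The inequality is clear if $Y\ge1$. If $Y<1$, then (6.1) gives $\|x-C\zeta\|\le\sqrt Y$ and $|\pi_i(x)|\le Y$. Comparing $\pi(x)$ with $\pi(C\zeta)$ gives
$$2\sigma\le Y+3\sqrt n\,\|M_0\|\sqrt Y\le4\sqrt n\,\|M_0\|\sqrt Y.$$
The claim now yields the inequality.

For the matrix $M$, it follows that $\sum_i\pi_i\ge-\eta^2x_*^2\ge-\eta^2\Lambda Y$. So (2.1) holds once $\eta^2\Lambda\le4\kappa$. Such a rational $\eta$ can be computed in polynomial time. □

## 7. Conclusions and further research

Over Cartesian products of symmetric cones, sufficiency is in general strictly weaker than the $P_*(\kappa)$-property, and we determined exactly when the two agree. On every strictly feasible sufficient problem, the AET-based IPAs of Section 4 reduce $\mu$ at a linear rate from a starting point near the central path. They need no knowledge of the handicap, which may be infinite, doubly exponential or hard to verify.

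Two questions remain open. First, Theorem 5.1 is proved by contradiction, and we do not know the worst-case size of $\bar\kappa_2$ for rational data. Second, it would be useful to know whether the square root dependence of [17] can be obtained with the local handicap in place of the global one.

## Appendix

For (A1) and (A2), see [11, 20].

**(A1)** We have $\|y^2\|\le\|y\|^2$ and $\lambda_{\min}(x+y)\ge\lambda_{\min}(x)-\|y\|$.

**(A2)** For $w\in\operatorname{int}\mathcal K$, the operators $P(w)^{\pm1/2}=P(w^{\pm1/2})$ are self-adjoint automorphisms of $\mathcal K$. They are block diagonal and map $e$ to $w^{\pm1}$. Moreover, $P(P(x)y)=P(x)P(y)P(x)$, and $\|P(y)\|=\lambda_{\max}(y)^2$ for $y\in\mathcal K$. Consequently, for $w,w'\in\operatorname{int}\mathcal K$,
$$\|P(w)^{-1/2}P(w')^{1/2}\|=\lambda_{\max}\big(P(w)^{-1/2}w'\big)\le\langle w',w^{-1}\rangle.$$

**(A3)** Let $a,a'\in\operatorname{int}\mathcal K$, and let $\bar v$ be the vector (2.3) for the point $\sqrt\mu\,(P(w)^{1/2}a,\,P(w)^{-1/2}a')$ and the parameter $\mu$. Then $\bar v^2$ has the same eigenvalues as $P(a)^{1/2}a'$ [22, Proposition 5.9.3]. Furthermore, $\|P(a)^{1/2}a'-e\|\le\|a\circ a'-e\|$ [20, Lemma 30].

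**(A4)** A semialgebraic subset of $(0,1)\times\mathbb R^k$ with nonempty fibres contains the graph of a semialgebraic map on $(0,1)$. For small $t$, each coordinate of this map is a convergent Puiseux series with finitely many negative exponents; see [3, 4].

**(A5)** Let $S\subseteq\mathbb R$ be defined by an existential formula with $k\ge1$ quantified variables. Suppose that its polynomials have degree at most $d\ge2$ and integer coefficients of bit size at most $B$. By quantifier elimination [3, Theorem 14.16], every boundary point of $S$ is a root of a nonzero integer polynomial with coefficients of bit size $Bd^{O(k)}$. Hence every nonzero boundary point $K$ satisfies $\big|\log|K|\big|\le Bd^{O(k)}$.
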